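\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\useq}{\mathbf{u}}
\newcommand{\yseq}{\mathbf{y}}
\newcommand{\ud}{u_{\mathrm{d}}}
\newcommand{\Ln}{L_{\mathrm{n}}}
\newcommand{\SOS}{\mathrm{SOS}}
\DeclareMathOperator{\col}{col}

\title{One test vector suffices: A direct stability proof for Koopman-based output-feedback control}
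\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Str\"asser, Berberich, Schaller, Worthmann, and Allg\"ower recently gave a Koopman-based method for designing a stabilizing controller from input-output data.
Their main theorem assumes a proportionally bounded bilinearization error, a data matrix of full row rank, and feasibility of a sum-of-squares program.
It concludes that the controller exponentially stabilizes a perturbed bilinear surrogate and, on a sublevel set that respects the constraints, the nonlinear dynamics of past inputs and outputs.
The existing proof uses two Schur complements, the dualization lemma, and the generalized S-procedure.
In this paper, we prove the full theorem without these tools.
We evaluate the design matrix, exactly as it stands in the program, on one explicit vector.
Completing one square per residual then gives the Lyapunov inequality with an explicit decay rate.
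All auxiliary estimates are proved as well.
\end{abstract}

\noindent\textbf{Keywords:} Koopman operator; Output feedback; Sum-of-squares optimization; Robust stability.

\section{Introduction}
The Koopman operator \citep{koopman} describes a nonlinear system through the evolution of observable functions.
For controlled systems, it leads to bilinear surrogate models that can be fitted to data.
If the model error is bounded in proportion to the lifted state and the input, then a controller that is robust to this error also stabilizes the true system; see \citet{overview} for a survey and \citet{tutorial} for a tutorial on the bilinear setting.

Rational controllers for discrete-time bilinear systems can be computed by sum-of-squares (SOS) optimization.
\citet{vatani} treat the nominal case, and \citet{sos} allow for one proportionally bounded residual.
\citet{source} carry the latter design over to output feedback.
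They lift a window of past inputs and outputs, and they add a second residual to account for the least-squares error.
Their main result \citep[Theorem~4.7]{source} states that every solution of the resulting SOS program yields an exponentially stabilizing controller.

The existing proofs transform the design matrix until it becomes an analysis condition.
\citet{source}, following \citet{sos}, take two Schur complements and factor the result through a middle matrix with nine diagonal blocks.
They then apply the dualization lemma \citep[Lemma~4.9]{scherer} and the generalized S-procedure.
\citet{xie26} take the same route for a set-membership design.
For a related predictive control problem, \citet{xie25} avoid dualization by means of further Schur complements and the Woodbury identity.

We show that the matrix need not be transformed at all.
Its quadratic form, evaluated on one vector built from the current and the next lifted state, equals the decrease of the Lyapunov function minus terms that are visibly nonnegative.
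This identity, \eqref{eq:identity} below, replaces the whole chain above and is checked by multiplying out.

The ingredients are classical.
Reading a matrix inequality as a quadratic form in the current and the next state is familiar from, e.g., \citet{oliveira}.
The square that we complete is the one behind the easy direction of Petersen's lemma \citep{petersen,bisoffi}.
Our contribution is the test vector that reduces the stability argument to a single computation.
The theorem itself is due to \citet{source}, as are the short arguments for the least-squares error and for the convergence of the original state, which we include to keep the paper self-contained.

Section~\ref{sec:setting} fixes the setting.
Section~\ref{sec:design} derives the surrogate and proves the main theorem.
Section~\ref{sec:example} gives an example in which the Lyapunov estimate is exact, and Section~\ref{sec:conclusion} concludes.

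\section{Problem setting and background}\label{sec:setting}
We describe the system in Section~\ref{sec:system} and its input-output representation in Section~\ref{sec:io}.
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\col(\cdot)$ stacks its arguments vertically.

\subsection{Problem setting}\label{sec:system}
The plant is the unknown system
\begin{equation}\label{eq:system}
    x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k,u_k),
\end{equation}
whose state, input, and output range over $\bbX\subseteq\bbR^n$, $\bbU\subseteq\bbR^m$, and $\bbY\subseteq\bbR^p$.
These sets are compact, convex neighborhoods of the origin.
The state is not measured.
Instead, the controller uses the extended state
\begin{equation}\label{eq:window}
    \xi_k=\col(u_{k-L},\dots,u_{k-1},y_{k-L},\dots,y_{k-1})
\end{equation}
for a fixed $L\geq1$.
With $\bbE=\bbU^L\times\bbY^L$, the aim is to stabilize the extended-state dynamics
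\begin{equation}\label{eq:extended}
    \xi_{k+1}=f_\xi(\xi_k,u_k),\qquad f_\xi:\bbE\times\bbU\to\bbR^{L(m+p)}.
\end{equation}
The data consist of $d$ points $(\xi^{(j)},u^{(j)})\in\bbE\times\bbU$ and their successors $\xi_+^{(j)}=f_\xi(\xi^{(j)},u^{(j)})$.

\subsection{Input-output representation}\label{sec:io}
The link between \eqref{eq:system} and \eqref{eq:extended} is observability.
Let $\cO_L(x,\useq)$ be the stack of the first $L$ outputs of \eqref{eq:system} for the initial state $x$ and the input sequence $\useq\in\bbU^L$.

\begin{assumption}[Smoothness and observability]\label{ass:obs}
    The maps $f$ and $h$ are $C^1$ on $\bbR^n\times\bbR^m$ and vanish at the origin.
    There is $\gamma>0$ with $\|\cO_L(x,\useq)-\cO_L(x',\useq)\|\geq\gamma\|x-x'\|$ for all $x,x'\in\bbX$ and $\useq\in\bbU^L$.
\end{assumption}

Under this assumption, the window $\xi_k$ determines $x_{k-L}\in\bbX$, and hence $x_k$.
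Together with $u_k$, it therefore determines $y_k$ and $\xi_{k+1}$.
Thus, there is a map $f_\xi$ such that \eqref{eq:extended} holds along \eqref{eq:system} whenever $x_{k-L}\in\bbX$ and $(\xi_k,u_k)\in\bbE\times\bbU$.
We say that such a map \emph{represents} \eqref{eq:system}.
The main theorem concerns \eqref{eq:extended} alone, so Assumption~\ref{ass:obs} is needed only in Corollary~\ref{cor:state}.

\section{Data-driven output-feedback controller design}\label{sec:design}
In Section~\ref{sec:surrogate}, we show that the lifted dynamics obey a perturbed bilinear model.
In Section~\ref{sec:controller}, we prove that the SOS controller stabilizes this model.

\subsection{Bilinear surrogate and its residuals}\label{sec:surrogate}
Let $\Psi:\bbR^{L(m+p)}\to\bbR^N$ be a $C^1$ lifting function with $\Psi(0)=0$ whose first $L(m+p)$ components are $\xi$.
Since $\bbE$ is compact and convex, $\Psi$ has a Lipschitz constant $L_\Psi$ on $\bbE$, and
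\begin{equation}\label{eq:lifting}
    \|\xi\|\leq\|\Psi(\xi)\|\leq L_\Psi\|\xi\|\qquad\text{for all }\xi\in\bbE.
\end{equation}
We write $\phi(z,u)=\col(z,u,u\otimes z)$ for the bilinear regressor.

\begin{assumption}[Proportional error bound]\label{ass:koopman}
    There are a matrix $\Theta_{\mathrm{tr}}$ and constants $c_{\Psi,\xi},c_{\Psi,u}\geq0$ such that, for all $(\xi,u)\in\bbE\times\bbU$,
    \begin{equation}
        \Psi(f_\xi(\xi,u))=\Theta_{\mathrm{tr}}\phi(\Psi(\xi),u)+r_\Psi(\xi,u),
        \qquad
        \|r_\Psi(\xi,u)\|\leq c_{\Psi,\xi}\|\Psi(\xi)\|+c_{\Psi,u}\|u\|.
    \end{equation}
\end{assumption}

Let $Z$, $Z_+$, $U$, and $W$ be the matrices whose $j$th columns are $\Psi(\xi^{(j)})$, $\Psi(\xi_+^{(j)})$, $u^{(j)}$, and $\phi(\Psi(\xi^{(j)}),u^{(j)})$, respectively.
For $W$ of full row rank, the least-squares estimate of $\Theta_{\mathrm{tr}}$ is
\begin{equation}
    \Theta=\begin{bmatrix}A&B_0&\tilde B\end{bmatrix}=Z_+W^\dagger,
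    \qquad W^\dagger=W^\top(WW^\top)^{-1},
\end{equation}
and we define the weights
\begin{equation}\label{eq:weights}
    a_1=2c_{\Psi,\xi}^2,\quad
    b_1=2c_{\Psi,u}^2,\quad
    b_2=\frac{a_1\|Z\|_{\mathrm F}^2+b_1\|U\|_{\mathrm F}^2}{\sigma_{\min}(W)^2},\quad
    a_2=b_2\Big(1+\max_{u\in\bbU}\|u\|^2\Big).
\end{equation}
In the notation of \citet{source}, $a_2=c_{\Delta,\xi}^2$ and $b_2=c_{\Delta,u}^2$.
The \emph{perturbed bilinear surrogate} allows every transition from $(z,u)$ to $z_+$ of the form
\begin{equation}\label{eq:surrogate}
    z_+=Az+B_0u+\tilde B(u\otimes z)+r_1+r_2,
    \qquad
    \|r_i\|^2\leq s_i:=a_i\|z\|^2+b_i\|u\|^2,\quad i=1,2.
\end{equation}
The next statement corresponds to \citet[Theorem~4.3]{source} and is proved by the same argument.

\begin{proposition}\label{prop:surrogate}
    Let Assumption~\ref{ass:koopman} hold and let $W$ have full row rank.
    For all $(\xi,u)\in\bbE\times\bbU$, the vectors $z=\Psi(\xi)$ and $z_+=\Psi(f_\xi(\xi,u))$ satisfy \eqref{eq:surrogate} for some $r_1,r_2$.
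\end{proposition}
\begin{proof}
    The equation in \eqref{eq:surrogate} holds with $r_1=r_\Psi(\xi,u)$ and $r_2=(\Theta_{\mathrm{tr}}-\Theta)\phi(z,u)$.
    The bound on $r_1$ follows from $(a+b)^2\leq2a^2+2b^2$.
    Summing it over the data shows that $R=Z_+-\Theta_{\mathrm{tr}}W$ satisfies $\|R\|_{\mathrm F}^2\leq a_1\|Z\|_{\mathrm F}^2+b_1\|U\|_{\mathrm F}^2$.
    Since $\Theta-\Theta_{\mathrm{tr}}=RW^\dagger$ and $\|W^\dagger\|=1/\sigma_{\min}(W)$, we obtain
    \[
        \|r_2\|^2\leq b_2\|\phi(z,u)\|^2=b_2\big((1+\|u\|^2)\|z\|^2+\|u\|^2\big)\leq s_2.\qedhere
    \]
\end{proof}

\subsection{Closed-loop guarantees from one test vector}\label{sec:controller}
Let $\bbR[z,\ell]^{m\times N}$ denote the $m\times N$ polynomial matrices in $z\in\bbR^N$ of degree at most $\ell$.
The set $\SOS[z,2\ell]^q$ consists of the $q\times q$ matrices $T^\top T$ with $T$ a polynomial matrix of degree at most $\ell$.
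A scalar polynomial lies in $\SOS_+[z,2\ell]$ if it is the sum of an element of $\SOS[z,2\ell]^1$ and a positive constant.

With the argument $z$ of the polynomials $\ud$, $\tau_1$, $\tau_2$, and $\Ln$ suppressed, the design matrix of \citet{source} is
\begin{equation}\label{eq:Q}
    Q=\begin{bmatrix}
        \ud P-(\tau_1+\tau_2)I_N&0&0&0&0&G\\
        0&\frac{\tau_1}{a_1}I_N&0&0&0&\ud P\\
        0&0&\frac{\tau_1}{b_1}I_m&0&0&\Ln\\
        0&0&0&\frac{\tau_2}{a_2}I_N&0&\ud P\\
        0&0&0&0&\frac{\tau_2}{b_2}I_m&\Ln\\
        G^\top&\ud P&\Ln^\top&\ud P&\Ln^\top&\ud(P-\rho I_N)
    \end{bmatrix},
\end{equation}
where $G=\ud AP+B_0\Ln+\tilde B(\Ln\otimes z)$.
This expression presupposes positive weights.
If a weight is zero, we delete its block row and column, together with the matching entry of the vector \eqref{eq:v} below; the proof is unchanged.

The Lyapunov function and the controller are
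\begin{equation}\label{eq:controller}
    V(z)=z^\top P^{-1}z,\qquad
    \kappa(z)=\frac{1}{\ud(z)}\Ln(z)P^{-1}z,\qquad
    \mu(\xi)=\kappa(\Psi(\xi)).
\end{equation}
Let $\Omega(c)=\{\xi\in\bbR^{L(m+p)}\mid V(\Psi(\xi))\leq c\}$.
We call a level $c>0$ \emph{admissible} if $\Omega(c)\subseteq\bbE$ and $\mu(\Omega(c))\subseteq\bbU$.
Each $\Omega(c)$ is a neighborhood of the origin.
All small levels are admissible, because $\|\xi\|^2\leq c\|P\|$ on $\Omega(c)$ and $\mu$ is continuous with $\mu(0)=0$.

\begin{theorem}[{\citealp[Theorem~4.7]{source}}]\label{thm:main}
    Let Assumption~\ref{ass:koopman} hold and let $W$ have full row rank.
    For integers $\alpha\geq1$ and $0\leq\beta\leq\alpha$, suppose that $P=P^\top\succ0$, $\Ln\in\bbR[z,2\alpha-1]^{m\times N}$, $\tau_1,\tau_2\in\SOS_+[z,2\beta]$, $\ud\in\SOS_+[z,2\alpha]$, and $\rho>0$ satisfy
    \begin{equation}\label{eq:sos}
        Q\in\SOS[z,2\alpha]^{4N+2m}.
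    \end{equation}
    Then $\lambda=\sqrt{1-\rho/\|P\|}$ lies in $[0,1)$, and the following statements hold with $C=\sqrt{\|P\|\,\|P^{-1}\|}$.
    \begin{enumerate}
        \item[(i)] The surrogate \eqref{eq:surrogate} with $u=\kappa(z)$ is robustly exponentially stable: for every $z_0\in\bbR^N$ and all residuals obeying the bounds in \eqref{eq:surrogate}, we have $\|z_k\|\leq C\lambda^k\|z_0\|$ for all $k\geq0$.
        \item[(ii)] The dynamics \eqref{eq:extended} with $u=\mu(\xi)$ are exponentially stable on $\Omega(c)$ for every admissible level $c$: if $\xi_0\in\Omega(c)$, then $\xi_k\in\Omega(c)$ and $\|\xi_k\|\leq CL_\Psi\lambda^k\|\xi_0\|$ for all $k\geq0$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    Fix a transition \eqref{eq:surrogate} with $u=\kappa(z)$, evaluate all polynomials at $z$, and set
    \[
        w=P^{-1}z,\qquad w_+=P^{-1}z_+,\qquad t_i=\tau_i/\ud>0.
    \]
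    We have $Pw=z$, $\Ln w=\ud u$, and $(\Ln\otimes z)w=(\Ln w)\otimes z$.
    Hence, the last block column of $Q/\ud$ maps $w$ to
    \[
        \col\big(z_+-r_1-r_2,\ z,\ u,\ z,\ u,\ z-\rho w\big).
    \]
    By \eqref{eq:sos}, $Q/\ud\succeq0$.
    We test this inequality with
    \begin{equation}\label{eq:v}
        v=\col\Big(w_+,\ \frac{a_1}{t_1}z,\ \frac{b_1}{t_1}u,\ \frac{a_2}{t_2}z,\ \frac{b_2}{t_2}u,\ -w\Big).
    \end{equation}
    The three brackets below come from the first five diagonal blocks, the off-diagonal blocks, and the last diagonal block, in this order:
    \begin{align}
        0\leq\frac{v^\top Qv}{\ud}
        &=\Big[V(z_+)+\sum_{i=1}^2\Big(\frac{s_i}{t_i}-t_i\|w_+\|^2\Big)\Big]
          -2\Big[V(z_+)+\sum_{i=1}^2\Big(\frac{s_i}{t_i}-w_+^\top r_i\Big)\Big]\nonumber\\
        &\qquad+\Big[V(z)-\rho\|w\|^2\Big]\nonumber\\
        &=V(z)-V(z_+)-\rho\|w\|^2-\sum_{i=1}^2\frac{\|t_iw_+-r_i\|^2+\big(s_i-\|r_i\|^2\big)}{t_i}.
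        \label{eq:identity}
    \end{align}
    The last sum is nonnegative by \eqref{eq:surrogate}, and $V(z)=w^\top Pw\leq\|P\|\,\|w\|^2$.
    Therefore,
    \begin{equation}\label{eq:decrease}
        V(z_+)\leq V(z)-\rho\|w\|^2\leq\lambda^2V(z).
    \end{equation}
    Here $\lambda\in[0,1)$, because the last diagonal block of $Q$ gives $P\succeq\rho I_N$.
    Iterating \eqref{eq:decrease} and using $\|z\|^2/\|P\|\leq V(z)\leq\|P^{-1}\|\,\|z\|^2$ proves (i).

    For (ii), let $\xi_k\in\Omega(c)$.
    Then $(\xi_k,\mu(\xi_k))\in\bbE\times\bbU$, so the step from $\Psi(\xi_k)$ to $\Psi(\xi_{k+1})$ is a transition \eqref{eq:surrogate} by Proposition~\ref{prop:surrogate}.
    By \eqref{eq:decrease}, $\xi_{k+1}\in\Omega(c)$.
    By induction, $\xi_k$ stays in $\Omega(c)$ and $z_k=\Psi(\xi_k)$ is a trajectory as in (i).
    The bound on $\|\xi_k\|$ now follows from \eqref{eq:lifting}.
\end{proof}

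\citet{source} state the result for the largest admissible level $c^*$, which is the case $c=c^*$ of (ii).
The rank condition is part of their construction of the surrogate, since \eqref{eq:weights} requires it.
The residuals they allow satisfy the bounds in \eqref{eq:surrogate} on $\bbE\times\bbU$, and the invariance argument for (ii) applies to any such residuals.
Thus, Theorem~\ref{thm:main} has the same SOS program, controller, and region of attraction as the original.

Convergence of the unmeasured state follows as in \citet[Corollary~4.8]{source}.
As in their setting, we consider trajectories whose state lies in $\bbX$; this is a hypothesis and is not enforced by the controller.

\begin{corollary}[Convergence of the original state]\label{cor:state}
    In addition to the hypotheses of Theorem~\ref{thm:main}, let Assumption~\ref{ass:obs} hold, let $f_\xi$ represent \eqref{eq:system}, and let $c$ be admissible.
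    Then there is $M>0$ such that every trajectory of \eqref{eq:system} with $\xi_0\in\Omega(c)$, $u_k=\mu(\xi_k)$ for $k\geq0$, and $x_k\in\bbX$ for $k\geq-L$ satisfies $\|x_{k-L}\|\leq M\lambda^k\|\xi_0\|$ for all $k\geq0$.
\end{corollary}
\begin{proof}
    By induction and Theorem~\ref{thm:main}(ii), the windows \eqref{eq:window} follow \eqref{eq:extended} and stay in $\Omega(c)$.
    Write $\xi_k=\col(\useq,\yseq)$, so that $\yseq=\cO_L(x_{k-L},\useq)$.
    The $C^1$ map $\cO_L(0,\cdot)$ vanishes at zero and has a Lipschitz constant $L_u$ on $\bbU^L$.
    Hence,
    \[
        \gamma\|x_{k-L}\|\leq\|\yseq-\cO_L(0,\useq)\|\leq(1+L_u)\|\xi_k\|,
    \]
    and the claim holds with $M=(1+L_u)CL_\Psi/\gamma$.
\end{proof}

\begin{remark}[Choice of the test vector]
    For a linear system $z_+=Az$, the outer entries of \eqref{eq:v} give
    \[
        \begin{bmatrix}w_+\\-w\end{bmatrix}^\top
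        \begin{bmatrix}P&AP\\PA^\top&P\end{bmatrix}
        \begin{bmatrix}w_+\\-w\end{bmatrix}=V(z)-V(z_+).
    \]
    With the outer entries fixed, the four middle entries minimize $v^\top Qv$.
    The key choice is to build $w_+$ from the \emph{perturbed} successor.
    This produces $V(z_+)$ directly, so the block $\ud P-(\tau_1+\tau_2)I_N$ never has to be inverted.
\end{remark}

\begin{remark}[What the argument uses]\label{rem:general}
    The proof of \eqref{eq:decrease} needs only $Q\succeq0$ and $\ud,\tau_1,\tau_2>0$ at the single point $z$.
    It does not use the polynomial structure or the way in which $\Theta$ and the weights were obtained, and it works for any number of residuals.
    With one residual, it proves \citet[Theorem~2]{sos}.
\end{remark}

\section{Example}\label{sec:example}
We illustrate \eqref{eq:identity} on a scalar surrogate with freely chosen weights, as Remark~\ref{rem:general} permits.
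Let $N=m=1$, $A=B_0=1$, $\tilde B=0$, $a_i=\frac1{128}$, and $b_i=\frac1{32}$.
Choose $P=\ud=1$, $\Ln=-\frac12$, $\tau_i=\frac16$, and $\rho=\frac7{16}$, so that $\lambda=\frac34$.
Then $u=-z/2$ and $s_i=z^2/64$.
The residuals $r_1=r_2=z/8$ are allowed and give $z_+=\frac34z$.
For $z=1$, the test vector is
\[
    v=\col\big(\tfrac34,\ \tfrac3{64},\ -\tfrac3{32},\ \tfrac3{64},\ -\tfrac3{32},\ -1\big),
\]
and multiplication shows that $Qv=0$.
The leading $5\times5$ block of the constant matrix $Q$ is positive definite, so $Q\succeq0$ and \eqref{eq:sos} holds.
Here, both inequalities in \eqref{eq:decrease} are equalities.
Thus, for general weights, the rate $\lambda$ in (i) cannot be improved.

\section{Conclusion}\label{sec:conclusion}
We gave a direct proof of the output-feedback stability theorem of \citet{source} under its original hypotheses.
One evaluation of the design matrix yields the Lyapunov decrease for all allowed residuals, and the standard least-squares estimate transfers it to the nonlinear extended-state dynamics.
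It would be interesting to find similar test vectors for set-membership designs and for designs with performance specifications.

\end{document}
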